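# Finite-Difference Policy Gradients Without a Reference Run: A Nearly Quadratic Lower Bound for Stable Unbiased Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common-indices method of Coquelin, Deguest and Munos differentiates a particle filter by making the perturbed filters resample like a reference run. We ask whether a better resampling rule could make that run unnecessary. We study one explicit POMDP with a fixed smooth simulator. We allow every unbiased selection rule that receives the actions one at a time and is stable: its effective sample size is proportional to the number $N$ of particles, and its likelihood estimate has variance $O(n/N)$ at horizon $n$. For large $n$, $N\ge n^{1+\varepsilon}$ and step $h\le1/n$, finite differences with common random numbers have mean-squared error at least $cn^{2-\varepsilon}/N$, for some policy and some bounded belief feature. The exponent 2 is sharp on this problem. Common indices achieve $O(n/N)$ there, which for large $N$ is optimal, in the worst case over features, among stable unbiased couplings.

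**Key-words:** POMDPs, particle filtering, sensitivity analysis, common random numbers, lower bounds

## 1 Introduction

A Partially Observable Markov Decision Problem (POMDP) is simulated from a recursion $X_t=F(X_{t-1},A_t,u_t)$, where the $u_t$ are independent random numbers. The state is seen through observations $Y_t$ of density $g(X_t,\cdot)$. A policy with parameter $\theta$ acts on features $b_t(f)=\mathbb E[f(X_t)\mid Y_{1:t}]$ of the belief, which a Particle Filter (PF) approximates with $N$ particles. A simulation of length $n$ with random numbers $\omega$ returns a reward $J^N_\omega(\theta)$. The naive Finite-Difference (FD) estimate of the policy gradient is

$$\frac{J^N_\omega(\theta+h)-J^N_\omega(\theta-h)}{2h}.\tag{1}$$

Coquelin et al. (2008) observed that the variance of (1) explodes as $h\to0$, because resampling is discontinuous in $\theta$. Their remedy runs a third filter at $\theta$, imposes its selection indices on the other two, and corrects with likelihood ratios. The same device underlies stop-gradient resampling (Ścibior & Wood, 2021) and off-parameter filters (Tan et al., 2024). It gives a smooth function around each reference parameter, but a different function for each reference.

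One would prefer a single filter for which (1) works as it stands. Continuous resampling exists in dimension one (Malik & Pitt, 2011), and differentiable relaxations exist in any dimension (Corenflos et al., 2021; Cumlin & Chatterjee, 2026). These methods move the particles and give up unbiasedness. Jacob et al. (2016) study ways of coupling the resampling steps of two filters.

The closest lower bounds that we know concern particular algorithms. Del Moral et al. (2015) prove that the asymptotic variance of the path-based filter derivative can grow linearly in $n$, as conjectured by Poyiadjis et al. (2011). Beh et al. (2026) bound from below the variance caused by one maximally coupled resampling step.

Our contribution is a lower bound for all stable unbiased selection rules at once. Section 2 defines these rules and a test problem. In Section 3.1 we show that, on this problem and without a reference run, the worst-case error over policies and bounded features is at least $cn^{2-\varepsilon}/N$, for large $n$, $N\ge n^{1+\varepsilon}$ and $h\le1/n$. This holds however smooth the rule is, and whatever memory and computation it uses. Section 3.2 shows that common indices achieve order $n/N$ on the same problem. Section 4 shows that the exponent 2 cannot be raised there.

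## 2 Particle filters with a general selection rule

Particles have labels in $\mathbb N=\{1,2,\dots\}$ and carry unnormalized weights. Only those of positive weight need to be simulated.

**Algorithm 1: Generic PF.** Set $x_0^i=X_0$ and $W_0^i=N^{-1}\mathbf 1\{i\le N\}$. For $t=1,\dots,n$:

1. **Transition.** Receive $a_t$ and $y_t$. With independent copies $u_t^j$ of $u_t$, set $\tilde x_t^j=F(x_{t-1}^j,a_t,u_t^j)$ and $\tilde W_t^j=W_{t-1}^j\,g(\tilde x_t^j,y_t)$.
2. **Selection.** Using a fresh seed $U_t$, choose parents $I_t^i$ and weights $W_t^i\ge0$. Set $x_t^i=\tilde x_t^{I_t^i}$.

The selection rule may be any measurable function of $a_{1:t}$ and of all the random numbers drawn up to time $t$. It may depend on $n$, $N$ and the model. Write

$$B_t^j=\sum_{i:\,I_t^i=j}W_t^i,\qquad Z_t=\sum_jB_t^j.$$

We always require the rule to be **unbiased**: the average of $B_t^j$ over $U_t$ is $\tilde W_t^j$. The estimated feature is

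$$b_n^N(f)=\frac1{\chi(Z_n)}\sum_jB_n^jf(\tilde x_n^j).$$

The usual choice is $\chi(Z)=Z$, with $0/0=0$. We allow any measurable $\chi$ such that $\chi(Z)\ge Z$, with equality for $Z\ge1/2$.

### 2.1 The test problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability measure. States are pairs $x=(\xi,z)\in\mathbb T^2$, with $X_0=0$. Actions and observations lie in $\mathbb T$. The noise $u=(\varphi,\sigma,\zeta)$ is uniform on $\mathbb T\times\{0,1\}\times\mathbb T$, and

$$F\big((\xi,z),a,u\big)=(\varphi+\sigma a,\;z+\zeta),\qquad Y_t=\xi_t+V_t.$$

The $V_t$ are independent with density $\gamma(y)=1+\frac12\cos y$, so $g(x,y)=\gamma(y-\xi)$. Whatever the actions, the states are independent and uniform. The exact filter therefore forgets its past in one step.

Fix $\alpha\in\mathbb T^n$, $v\in\{-1,1\}^n$ and an integer $p\ge1$. The policy plays $A_t=\alpha_t+\theta v_t$ for $t\le n$. Its last action reports the belief feature of $f_p(x)=\cos(pz)$, and the reward is the reported value. (To make this a function of the state, append the last action to the state.) Thus $J^N_\omega(\theta)=b_n^N(f_p)$, while the exact performance and its gradient are zero.

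### 2.2 Stability and estimation error

A run of Algorithm 1 on a given action sequence is **$\kappa$-stable** if, for all $1\le t\le n$,

$$\mathbb E\,\#\{j:B_t^j>0\}\le N,\qquad \mathbb E\sum_j(B_t^j)^2\le\frac\kappa N,\qquad \mathbb E(Z_n-1)^2\le\frac{\kappa n}N.\tag{2}$$

These conditions bound the number of particles, the degeneracy of the weights, and the variance of the likelihood estimate. A filter is $\kappa$-stable if its runs are, for every $a\in\mathbb T^n$.

Multinomial, stratified and systematic resampling are stable with an absolute $\kappa$ when $N\ge n$. Indeed, $Z_t$ is then a product of $t$ independent averages of mean 1 and variance $1/(8N)$, and the offspring numbers have bounded conditional second moments.

A filter is **reference-free** if the same rule is used for every policy, so that it learns about $(\alpha,v,\theta)$ only through the actions received. It is **$z$-blind** if it does not use the variables $\zeta$. Every rule based only on present and past weights is $z$-blind.

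Let $\mathcal E_h(\alpha,v,p)$ be the mean square of (1) at $\theta=0$. This is the mean-squared error of the gradient estimate. Let $\bar{\mathcal E}_h(p)$ be its average over uniform $\alpha$ and $v$. Averaging $M$ independent simulations divides these errors by at most $M$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## 3 Finite-difference estimates

### 3.1 Naive FD with an arbitrary selection rule

Our main result is the following. Its proof is in Appendix A.

**Proposition 1 (Reference-free lower bound).** *Let $0<\varepsilon<1$ and $\kappa\ge1$. There are $c>0$ and $n_0$, depending only on $\varepsilon$ and $\kappa$, with the following property. If $n\ge n_0$, $N\ge n^{1+\varepsilon}$ and $0<h\le1$, then for every $\kappa$-stable reference-free filter on the test problem there is a $p$ such that*

$$\bar{\mathcal E}_h(p)\ge c\,\frac{\min(n,1/h)^{2-\varepsilon}}N.$$

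*If the filter is $z$-blind, this holds for every $p$, including $p=1$.*

The bound also covers automatic differentiation. Suppose that $\theta\mapsto J_\omega^N(\theta)$ is absolutely continuous. Then (1) is an average of pathwise derivatives, and $\alpha+\theta v$ is uniform given $v$. By Jensen's inequality with $h=1/n$, the pathwise derivative has mean square at least $cn^{2-\varepsilon}/N$, on average over $\alpha$ and $v$.

The proof regards the weight of one ancestral line as a likelihood function of the action sequence. This reduces the problem to a statement about sequential statistical experiments. For probability densities, write $H^2(q,q')=1-\int\sqrt{qq'}$.

Let $(\Omega,\lambda)=\prod_{t\le n}(\Omega_t,\lambda_t)$ be a product probability space. Let $L_t\ge0$ be measurable functions of $(a_{1:t},\omega_{1:t})$, with $L_0=1$ and $\int L_t\,d\lambda_t=L_{t-1}$. Let $Q$ be the law of $(a,\omega)$ with density $L_n$ with respect to $da\,d\lambda$. We make two assumptions.

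- **(A1) Each step is informative.** Fix any history with $L_{t-1}>0$, and let $q_t(a_t)=L_t/L_{t-1}$ be the density of $\omega_t$. Then $H^2(q_t(a_t),q_t(a_t+\eta))\ge c_0>0$ for all $a_t$ and all $\eta\in[1/2,2]$.
- **(A2) The likelihood stays flat.** There are functions $C_t(\omega_{1:t})$, free of $a$, such that $\mathbb E_Q(\log L_t-C_t)^2\le\beta^2$ for all $t$.

**Proposition 2 (Flat sequential likelihoods).** *Under (A1) and (A2), for every $\varepsilon>0$ there is $c=c(\varepsilon,\beta,c_0)>0$ such that, for uniform $a$ and $v$,*

$$\mathbb E_{a,v}\int|L_n(a+hv)-L_n(a)|\,d\lambda\ge c\,h^\varepsilon\qquad\text{for all }h\in[1/n,2].$$

For a product of regular likelihoods, the left side is of order $h\sqrt n$ when this is small, hence $n^{-1/2}$ at $h=1/n$. Proposition 2 gives $n^{-\varepsilon}$ instead. A flat sequential likelihood thus behaves almost like a family of densities with jumps, whose estimation rate is $1/n$ (Ibragimov & Has'minskii, 1981), even if it is infinitely differentiable.

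The proof, in Appendix B, follows likelihood ratios on about $\log n$ nested time scales. Ratios on different scales give almost orthogonal contributions to $\log L_t$. By (A2), on most scales the ratio must therefore be close to 0 or to 1. On those scales, perturbations accumulate linearly in time. The argument uses the sequential arrival of the actions. When all coordinates are available at once, randomized rounding can achieve the $\sqrt n$ scale (Raz, 2008; Kindler et al., 2008).

### 3.2 The common-indices method

We now let the selection rules of the two runs depend on $(\alpha,v,h)$. Each run may then simulate the other, or any auxiliary run. The common-indices method is of this kind, with a multinomial bootstrap filter at $\theta=0$ as its auxiliary run.

**Proposition 3 (Optimality of common indices).** *Consider the test problem with any $\alpha,v$ and $0<h\le n^{-1/2}$.*

*(i) If $N\ge n$, the two common-indices runs are unbiased and $C$-stable, and $\mathcal E_h(\alpha,v,p)\le Cn/N$ for every $p$.*

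*(ii) If $N\ge C\kappa/h^2$, any two unbiased $\kappa$-stable runs satisfy $\mathcal E_h(\alpha,v,p)\ge cn/N$ for some $p$.*

The proof is in Appendix C. The order in (i) is the one found by Del Moral et al. (2015) for the path-based derivative. Together, Propositions 1 and 3 show that for $h\le1/n$ the reference run is worth a factor $n^{1-o(1)}$ on this problem.

## 4 An example attaining the exponent

To check that Proposition 1 is sharp, it suffices to smooth the threshold in classical splitting and Russian roulette (Kahn & Harris, 1951). Choose a smooth $\phi\ge0$ on $[0,\infty)$, vanishing on $[1,\infty)$, such that

$$\int\phi=1,\qquad \phi\le1+1/n,\qquad \int(\phi')^2\le Cn.$$

A normalized cutoff of width $1/(n+1)$ will do. Particle $j$ has two potential offspring, $i\in\{2j-1,2j\}$, with weights

$$W_t^i=W_{t-1}^j\,\phi\big(2U_t^i/g(\tilde x_t^j,y_t)\big).\tag{3}$$

The $U_t^i$ are independent and uniform on $[0,1]$. Take $\chi$ smooth, with $\chi\ge1/4$ and $|\chi'|\le1$.

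**Proposition 4 (Sharpness).** *On the test problem with $N\ge n$, rule (3) is unbiased, reference-free, $z$-blind and $C$-stable. For all $\alpha,v,p$ and $h>0$, it satisfies $\mathcal E_h(\alpha,v,p)\le C\min(n,1/h)^2/N$.*

The proof is in Appendix D. Table 1 collects the bounds.

| Stable unbiased selection | Lower bound | Upper bound |
|---|---|---|
| Reference-free | $n^{2-\varepsilon}/N$ | $n^2/N$, by rule (3) |
| Reference allowed | $n/N$ | $n/N$, by common indices |

*Table 1. Worst-case error on the test problem, up to constants, for $h\le1/n$ and with $n$ and $N$ as large as the propositions require.*

We have not removed the factor $n^\varepsilon$, and the constants in Proposition 1 make it an asymptotic statement. The result concerns the given simulator, in which the coordinate $z$ remembers the ancestry of a particle. We claim nothing for contracting simulators, for biased rules, or for rules that move particles. For a rule that inspects $z$, the frequency $p$ is chosen after the rule and may be large.

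## A Proof of Proposition 1

**Ancestral lines.** We use the size-biased construction of Lyons et al. (1995), familiar for PFs from Andrieu et al. (2010). For a sequence of labels, set

$$\Lambda_t(j_{1:t})=B_t^{j_t}\prod_{s<t}\mathbf 1\{I_s^{j_{s+1}}=j_s\}.$$

Let $\omega_t$ consist of all the random numbers of step $t$ and an independent label $j_t$, equal to $j$ with probability $2^{-j}$. Define $L_t=2^{j_1+\dots+j_t}\Lambda_t(j_{1:t})$.

Integrating over $U_t$ replaces $B_t^{j_t}$ by $W_{t-1}^{j_t}\gamma(\Phi_t+\bar\sigma_ta_t)$, where

$$\Phi_t=\varphi_t+V_t-\varphi_t^{j_t},\qquad \bar\sigma_t=\sigma_t-\sigma_t^{j_t}.$$

Under $\lambda$, the variables $j_t,\Phi_t,\bar\sigma_t$ are independent, $\Phi_t$ is uniform, and $|\bar\sigma_t|=1$ with probability $1/2$. The factor $\gamma$ therefore integrates to 1. Summing over the offspring $j_t$ of $j_{t-1}$ then gives $\int L_t\,d\lambda_t=L_{t-1}$. For $t=1$, use $\sum_jW_0^j=1$.

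The same computation shows that, under $L_n(a)\,d\lambda$ and given the past, $(\Phi_t,\bar\sigma_t)$ has density $\gamma(\Phi_t+\bar\sigma_ta_t)$ relative to its law under $\lambda$. Call this distribution $P_{a_t}$. Since $\gamma\le3/2$, data processing gives

$$H^2(q_t(a_t),q_t(a_t+\eta))\ge\frac1{24}\int\big(\gamma(y)-\gamma(y+\eta)\big)^2dy=\frac{1-\cos\eta}{96}.$$

So (A1) holds with $c_0=10^{-3}$.

By (2), $\mathbb E_Q[N\Lambda_t]\le\kappa$ and $\mathbb E_Q[1/(N\Lambda_t)]\le1$. Since $\log^2x\le x+1/x$, (A2) holds with $\beta^2=\kappa+1$.

**From weights to features.** Let $w=\Lambda_n/\chi(Z_n)$, a vector indexed by $\mathbf j\in\mathbb N^n$. Then

$$\|w\|_1\le1,\qquad \mathbb E\|w-\Lambda_n\|_1\le2\,\mathbb E|Z_n-1|\le2\sqrt{\kappa n/N}.\tag{4}$$

Let $\Delta$ be the difference between the vectors $w$ of the two runs. In both runs, line $\mathbf j$ ends at $z_{\mathbf j}=\sum_s\zeta_s^{j_s}$. The numerator of (1) is therefore $\sum_{\mathbf j}\Delta_{\mathbf j}\cos(pz_{\mathbf j})$.

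The variable $z_{\mathbf j}+z_{\mathbf j'}$ is uniform, and so is $z_{\mathbf j}-z_{\mathbf j'}$ when $\mathbf j\ne\mathbf j'$. For $z$-blind rules, orthogonality gives

$$\mathcal E_h=\frac{\mathbb E\|\Delta\|_2^2}{8h^2}\quad\text{for every }p.\tag{5}$$

For general rules we argue as in Wiener's lemma. The Cesàro mean in $p$ of $\cos(pz_{\mathbf j})\cos(pz_{\mathbf j'})$ tends almost surely to $\frac12\mathbf 1\{\mathbf j=\mathbf j'\}$. Since $\|\Delta\|_1\le2$, dominated convergence shows that the Cesàro mean of $\mathcal E_h$ tends to the right side of (5). Some $p$ thus achieves at least half of it.

The support of $\Delta$ has expected size at most $2N$. By Cauchy–Schwarz, for this $p$,

$$\mathcal E_h\ge\frac{(\mathbb E\|\Delta\|_1)^2}{32Nh^2}.\tag{6}$$

The same argument applies to $\bar{\mathcal E}_h$, with $\alpha$ and $v$ included in the expectation.

**Conclusion.** For a reference-free filter, $w$ is a single random function of $a$. Put $d(\eta)=\mathbb E\|w(a+\eta v)-w(a)\|_1$, with $a$ and $v$ uniform. Translation invariance gives $d(r\eta)\le r\,d(\eta)$ for integers $r\ge1$.

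Let $n'=\min(n,1/h)$ and $r=\lceil1/(2hn')\rceil\le1/(hn')$. Then $2hr\in[1/n',2/n']\subset[1/n,2]$. Proposition 2 with exponent $\varepsilon/4$, together with (4), gives

$$d(2hr)\ge c\,(n')^{-\varepsilon/4}-4\sqrt\kappa\,n^{-\varepsilon/2}\ge\tfrac c2(n')^{-\varepsilon/4}$$

for $n\ge n_0$. Hence $\mathbb E\|\Delta\|_1=d(2h)\ge\frac c2h(n')^{1-\varepsilon/4}$, and (6) finishes the proof. ∎

## B Proof of Proposition 2

### B.1 Restarting a perturbation

Expectations are taken under $Q$ and over independent auxiliary variables. Let $\mathcal H_s=\sigma(a_{1:s},\omega_{1:s})$. For $s\le t$, $\eta>0$ and a uniform sign vector $v$, define

$$R_{s,t}(\eta)=\frac{L_t(a+\eta v\mathbf 1_{>s})}{L_t(a)},$$

$$D_{s,t}(\eta)=\mathbb E\big[1-\sqrt{R_{s,t}(\eta)}\,\big|\,\mathcal H_s\big],\qquad \delta_{s,t}(\eta)=\mathbb E\big[(1-R_{s,t}(\eta))_+\,\big|\,\mathcal H_s\big].$$

Here $\mathbf 1_{>s}$ keeps the coordinates after $s$. The quantity in Proposition 2 is $2\delta_{0,n}(h)$.

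Given $\mathcal H_s$, the block $b=a_{s+1:t}$ is uniform, and $\omega_{s+1:t}$ has conditional density $q(b)=L_t/L_s$. Thus $D_{s,t}$ and $\delta_{s,t}$ are the averages, over $b$ and $v$, of the squared Hellinger distance and the total variation distance between $q(b)$ and $q(b+\eta v)$. Both increase with $t$. They satisfy $0\le D\le\delta\le1$, and $\delta(r\eta)\le r\delta(\eta)$ for integers $r\ge1$. Summing two geometric series, we get

$$\sum_{i\ge0}2^{-i/2}D_{s,t}(2^i\eta)\le\sum_{i\ge0}2^{-i/2}\min\{1,2^i\delta_{s,t}(\eta)\}\le7\sqrt{\delta_{s,t}(\eta)}.\tag{7}$$

The conditional mean of $R_{s,t}$ is at most 1, so that of $(1-\sqrt{R_{s,t}})^2$ is at most $2D_{s,t}$. Hence

$$Q\big(R_{s,t}(\eta)<1/4\mid\mathcal H_s\big)\le8D_{s,t}(\eta).\tag{8}$$

We measure the distance of a ratio from $\{0,1\}$ by

$$\psi(R)=\frac{R(1-R)}{(1+R)^2},\qquad|\psi|\le1.$$

**Lemma 1.** *Let $s\le s'\le t$. Write $R=R_{s,s'}(\eta)$, $R'=R_{s,t}(\eta)$ and $\Gamma=D_{s,t}(\eta)-D_{s,s'}(\eta)$. Conditionally on $\mathcal H_s$:*

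*(a)* $\mathbb E[\mathbf 1_{R\ge1/4}\,D_{s',t}(2\eta)]\le8\Gamma$;

*(b)* $\mathbb E[\mathbf 1_{R\ge1/4}\,\delta_{s',t}(2\eta)]\le24\Gamma+68\,\mathbb E[|\psi(R)|+|\psi(R')|]$;

*(c)* $\mathbb E(\psi(R')-\psi(R))^2\le9\Gamma$.

*Proof.* Let $\mathbb E'$ denote expectation given $\mathcal H_{s'}$ and $v_{1:s'}$. If $R=0$, then $R'=0$ almost surely. Otherwise

$$\rho:=R'/R=\hat q(b+\eta v)/q(b),$$

where $q$ and $\hat q$ are the densities on the block $(s',t]$ after the true and the perturbed history. Put $\vartheta=\mathbb E'[1-\sqrt\rho]$. Then

$$\mathbb E[\sqrt R\,\vartheta\mid\mathcal H_s]=\Gamma,\qquad \mathbb E'(1-\sqrt\rho)^2\le2\vartheta.\tag{9}$$

Compare $q(b)$ with $q(b+2\eta v)$ through $\hat q(b+\eta v)$. The pair $(b+2\eta v,-v)$ has the same law as $(b,v)$, so the two triangle inequalities give

$$D_{s',t}(2\eta)\le4\vartheta,\qquad \delta_{s',t}(2\eta)\le2\,\mathbb E'(1-\rho)_+.$$

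Since $\mathbf 1_{R\ge1/4}\le2\sqrt R$, (a) follows.

Part (b) follows in the same way from (9) and the inequality

$$(1-\rho)_+\le3(1-\sqrt\rho)^2+34\big(|\psi(R)|+|\psi(R')|\big)\qquad(R\ge1/4).$$

If $\rho\le1/4$, the first term on the right suffices. Otherwise $R,R'\ge1/16$. For $x\ge1/16$ we have

$$1-\min(x,1/x)\le\frac{2|1-x|}{1+x}\le34|\psi(x)|,$$

and it remains to use $\rho\ge\min(R,1/R)\min(R',1/R')$.

For (c), write $\psi(R)=(1-x)(2x-1)$ with $x=1/(1+R)$. This is 3-Lipschitz in $x\in[0,1]$. Since $(\sqrt R+\sqrt{R'})^2\le(1+R)(1+R')$,

$$(\psi(R')-\psi(R))^2\le\frac{9(\sqrt R-\sqrt{R'})^2}{(1+R)(1+R')}\le\frac92\sqrt R\,(1-\sqrt\rho)^2.$$

Now apply (9). ∎

### B.2 Nested time scales

Fix an integer $m\ge16$ and put $\mu=1/\log m$. Let $K=\lfloor\log_m(1/h)\rfloor$, and assume for now that $K\ge1$. Set $T_k=m^k$, so that $T_K\le n$.

Draw independent $\tau_k$, uniform on $\{0,\dots,T_k-T_{k-1}-1\}$, and set

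$$s_K=0,\qquad s_{k-1}=s_k+\tau_k\quad(1\le k\le K).$$

The blocks $(s_k,s_k+T_k]$ are nested, and $0\le s_0-s_k<T_k$. Write $D_k$ and $\delta_k$ for $D_{s_k,s_k+T_k}$ and $\delta_{s_k,s_k+T_k}$. Let $\mathcal A_k$ be generated by $\tau_{k+1:K}$ and the history up to time $s_k$.

For $k<l$, the offset $s_k-s_l$ is independent of $\mathcal A_l$, and its point masses are at most $2/T_l$. Telescoping the increasing function $t\mapsto D_{s_l,t}(\eta)$ gives

$$\mathbb E\big[D_{s_l,s_k+T_k}(\eta)-D_{s_l,s_k}(\eta)\,\big|\,\mathcal A_l\big]\le2m^{k-l}D_l(\eta).\tag{10}$$

Define the roughness of block $k$ by

$$Y_k=\sum_{\eta\in S_k}\eta^{-1/2}D_k(\eta),\qquad S_k=\{2^ih:i\ge K-k\}.$$

Note that $S_{k-1}=2S_k$. Since $2^Kh\le1$, the set $S_k$ meets $(1/2,1]$. By (A1), $Y_k\ge c_0$ almost surely.

Call level $k$ *regular* if some $\eta\in S_k$ satisfies $\sqrt\eta\,Y_k\le\mu$, and let $\eta_k$ be the largest such $\eta$. At an irregular level, set $\eta_k=\min S_k$. Both $Y_k$ and $\eta_k$ are $\mathcal A_k$-measurable. At a regular level,

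$$\sum_{\eta\in S_k,\ \eta\le\eta_k}D_k(\eta)\le\mu,\qquad(2\eta_k)^{-1/2}\le Y_k/\mu.\tag{11}$$

Finally, take independent sign vectors $v^1,\dots,v^K$. Let $R^k_t(\eta)$ be $R_{s_k,t}(\eta)$ computed with $v^k$, and put $\psi_k=\psi(R^k_{s_0}(\eta_k))$.

### B.3 Most ratios are close to 0 or 1

The next lemma is the only place where (A2) is used. It relies on the antisymmetry identity for exchangeable pairs (Stein, 1986).

**Lemma 2.** $\sum_{k=1}^K\mathbb E\psi_k^2\le2\beta\sqrt K$.

*Proof.* Fix the $\tau$'s. The variables $(a_{1:s_0},\omega_{1:s_0},v^1,\dots,v^K)$ have density $L=L_{s_0}$ with respect to a product measure. Consider the map

$$\Theta_k:(a,v^k)\mapsto(a+\eta_kv^k\mathbf 1_{>s_k},\,-v^k).$$

It leaves $\eta_k$ unchanged. It is therefore an involution, and it preserves the product measure. With $L'=L\circ\Theta_k$, the function

$$L\psi_k=\frac{LL'(L-L')}{(L+L')^2}$$

changes sign under $\Theta_k$. (It is taken to be zero where $LL'=0$.) This has two consequences.

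First, let $\ell=\log L-C_{s_0}$. Where $LL'>0$ we have $\ell-\ell\circ\Theta_k=\log(L/L')$. Since $|\log x|\ge2|1-x|/(1+x)\ge2|\psi(x)|$,

$$\mathbb E[\psi_k\ell]=\tfrac12\mathbb E[\psi_k\log(L/L')]\ge\mathbb E\psi_k^2.\tag{12}$$

Second, $\psi_k$ is orthogonal to every bounded function invariant under $\Theta_k$. For $l>k$, one such function is $\psi(R^l_{s_k}(\eta_l))$.

Now average over the $\tau$'s. Lemma 1(c), the bound $s_0\le s_k+T_k$ and (10) give

$$|\mathbb E\psi_k\psi_l|\le\big\|\psi_l-\psi(R^l_{s_k}(\eta_l))\big\|_2\le\sqrt{18\,m^{k-l}}.$$

As $m\ge16$, it follows that $\mathbb E(\sum_k\psi_k)^2\le4K$. Sum (12) over $k$, then apply Cauchy–Schwarz and (A2). ∎

### B.4 The gain at one level

Put $\Xi_k=\log_+(\sqrt m\,Y_{k-1}/Y_k)$ if level $k$ is regular, and $\Xi_k=0$ otherwise.

**Lemma 3.** $\mathbb E\,\Xi_k\le C+\log\log m+m\,\mathbb E|\psi_k|$.

*Proof.* Condition on $\mathcal A_k$ throughout, and suppose that level $k$ is regular. Write $R(\eta)=R^k_{s_{k-1}}(\eta)$, $T=T_{k-1}$ and $\bar\psi=\mathbb E[|\psi_k|\mid\mathcal A_k]$. Lemma 1(a) and (10) give

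$$\mathbb E[\mathbf 1_{R(\eta)\ge1/4}\,D_{k-1}(2\eta)]\le16D_k(\eta)/m.\tag{13}$$

Adding (8), we obtain $\mathbb E D_{k-1}(2\eta)\le9D_k(\eta)$. Hence

$$\mathbb EY_{k-1}\le9Y_k.\tag{14}$$

Let $G$ be the event that $T\le\tau_k<(m-2)T$ and that $R(\eta)\ge1/4$ for all $\eta\in S_k$ with $\eta\le\eta_k$. By (8) and (11),

$$\mathbb P(G^c)\le\frac2{m-1}+8\mu.\tag{15}$$

For $\tau_k$ in the stated range, both $\tau_k$ and $\tau_k+T$ lie in $[T,(m-1)T)$. The variable $s_0-s_k$ takes each integer value in this interval with probability exactly $1/((m-1)T)$, because it is the sum of $\tau_k$ and an independent variable in $[0,T)$. So, when Lemma 1(b) for block $k-1$ is integrated over this range of $\tau_k$, each of its two terms in $\psi$ contributes at most $\bar\psi$. With (10), this gives

$$\mathbb E[\mathbf 1_G\,\delta_{k-1}(2\eta_k)]\le48/m+136\,\bar\psi.\tag{16}$$

Split the sum $Y_{k-1}=\sum_{\eta\in S_k}(2\eta)^{-1/2}D_{k-1}(2\eta)$ at $\eta_k$. For $\eta<\eta_k$ use (13). For $\eta\ge\eta_k$ use (7), (11), (16) and Jensen's inequality. We get

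$$\mathbb E[\mathbf 1_GY_{k-1}]\le\frac{16Y_k}m+\frac{7Y_k}\mu\sqrt{\frac{48}m+136\,\bar\psi}\le\frac{CY_k\log m}{\sqrt m}\sqrt{1+m\bar\psi}.\tag{17}$$

Finally,

$$\Xi_k\le\log\Big(1+\mathbf 1_G\sqrt m\,\frac{Y_{k-1}}{Y_k}\Big)+\tfrac12\mathbf 1_{G^c}\log m+\frac{Y_{k-1}}{Y_k}.$$

By Jensen's inequality and (17), the first term has mean at most $C+\log\log m+m\bar\psi$. The other two have bounded means, by (15) and (14). ∎

### B.5 Conclusion

By Lemma 2, $\sum_k\mathbb E|\psi_k|\le\sqrt{2\beta}\,K^{3/4}$. Suppose that $K\ge K_0:=\max(1,4\beta^2m^4)$. Lemma 3 then gives

$$\mathbb E\sum_{k=1}^K\Xi_k\le KA_m,\qquad A_m=C+\log\log m.$$

Fix an outcome with $\sum_k\Xi_k\le KA_m$ on which all the $Y_k$ are at least $c_0$. Let $k$ be its largest irregular level in $\{1,\dots,K\}$, or $k=0$ if there is none. Then

$$Y_K\ge m^{(K-k)/2}e^{-KA_m}Y_k.$$

If $k\ge1$, then $Y_k>\mu(2^{K-k}h)^{-1/2}$. If $k=0$, then $Y_0\ge c_0$ and $m^K\ge1/(mh)$. In both cases

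$$\sqrt h\,Y_K\ge\min(\mu,c_0m^{-1/2})\,e^{-KA_m}.$$

The variable $Y_K$ is deterministic, and (7) gives $\sqrt h\,Y_K\le7\sqrt{\delta_{0,n}(h)}$. Therefore

$$\delta_{0,n}(h)\ge c(m,c_0)\,h^{2A_m/\log m}.$$

Choose $m$ so large that $2A_m/\log m\le\varepsilon$.

If instead $K<K_0$, then $h$ is bounded below in terms of $m$ and $\beta$. Some bounded integer $r$ satisfies $rh\in[1/2,2]$, and (A1) gives $\delta_{0,n}(h)\ge c_0/r$. Decreasing $c$ covers this case. ∎

## C Proof of Proposition 3

We first note a bound that is also used in Appendix D. On the test problem, the values $g(\tilde x_t^j,y_t)$ are independent of each other and of the past, with mean 1 and variance $1/8$. Suppose that the weights $W_t^i$ are independent given everything drawn before $U_t$. Summing the variances of the martingale increments of $Z_t$ gives

$$\mathbb E(Z_n-1)^2\le2n\max_{0\le t\le n}\mathbb E\sum_i(W_t^i)^2.\tag{18}$$

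**(i)** Let $Z_t^\circ$ be the likelihood estimate of the reference run, and $c_t^j$ its offspring numbers. These are conditionally binomial with means at most 3, so $\sum_j(c_t^j)^2$ has conditional mean at most $4N$. Also $\mathbb E(Z_t^\circ)^2\le2$ for $N\ge n$.

At parameter $\theta$, particle $j$ has likelihood $\gamma(\Psi_t^j+\theta\bar\sigma_t^j)$, where $\bar\sigma_t^j=v_t(\sigma_t-\sigma_t^j)$. The $\Psi_t^j$ are independent, uniform, and independent of the $\bar\sigma$'s. Let $l_t^j(\theta)$ be the product of the ratios $\gamma(\Psi+\theta\bar\sigma)/\gamma(\Psi)$ along the line of $j$. The common-indices method gives each offspring of $j$ the weight $Z_t^\circ l_t^j/N$. This is unbiased, because $c_t^j$ has conditional mean $\gamma(\Psi_t^j)Z_{t-1}^\circ/Z_t^\circ$.

Condition on the seeds, the $\bar\sigma$'s and the values $\cos\Psi_t^j$. This fixes $Z^\circ$ and the genealogy, and leaves the signs of the $\Psi_t^j\in(-\pi,\pi)$ independent and fair. Since $\gamma$ is even, the summands of $\log l_t^j$ are $O(|\theta|)$ with mean $O(\theta^2)$. The summands of $\partial_\theta\log l_t^j$ are $O(1)$ with mean $O(|\theta|)$. By Hoeffding's inequality, for $|\theta|\le n^{-1/2}$ the variables

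$$l_t^j,\qquad 1/l_t^j,\qquad n^{-1/2}\partial_\theta\log l_t^j$$

have bounded conditional moments of each fixed order.

It follows that $\mathbb E\sum_j(B_t^j)^2\le C/N$, and (18) completes the proof of stability. The normalized weight of particle $j$ at time $n$ is

$$w^j=\frac{c_n^j\,l_n^j}{N\bar l},\qquad \bar l=\frac1N\sum_ic_n^il_n^i,\qquad \frac1{\bar l}\le\frac1N\sum_i\frac{c_n^i}{l_n^i}.$$

By the inequalities of Hölder and Minkowski, $\partial_\theta w^j$ has conditional $L^2$ norm at most $Cc_n^j\sqrt n/N$. Thus $\mathbb E\|\partial_\theta w\|_2^2\le Cn/N$. Integrate over $[-h,h]$ and apply (5).

**(ii)** The construction of Appendix A applies to each run separately. Under their two size-biased laws, the sequence $(\Phi_t,\bar\sigma_t)_{t\le n}$ has distribution $\bigotimes_tP_{\alpha_t\pm hv_t}$. We test these distributions against

$$\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_tv_t\bar\sigma_t\sin(\Phi_t+\bar\sigma_t\alpha_t)\Big).$$

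The two expectations are $(x\mp\mathrm iy)^n$, where

$$x=\frac12+\frac12\int_{\mathbb T}\cos\Big(\frac{\sin s}{\sqrt n}\Big)ds,\qquad y=\frac{\sin h}4\int_{\mathbb T}\sin s\,\sin\Big(\frac{\sin s}{\sqrt n}\Big)ds.$$

We have $1-1/(8n)\le x\le1$ and $h/(32\sqrt n)\le y\le h/(8\sqrt n)$. Hence $(x+\mathrm iy)^n$ has modulus at least $7/8$ and argument between $h\sqrt n/64$ and $1/7$. It follows that

$$\mathbb E\|\Lambda_n^+-\Lambda_n^-\|_1\ge|(x+\mathrm iy)^n-(x-\mathrm iy)^n|\ge h\sqrt n/80.$$

If $N\ge640^2\kappa/h^2$, then (4) gives $\mathbb E\|\Delta\|_1\ge h\sqrt n/160$. Now apply (6). ∎

## D Proof of Proposition 4

Since $g/2\le1$ and $\int\phi=1$, each of the two offspring has mean weight $\tilde W_t^j/2$. The rule is thus unbiased, and it is reference-free and $z$-blind by construction.

Call a label *alive* if it descends from an initial particle and all the arguments of $\phi$ along its line are below 1. The number $\mathcal N_t$ of alive labels is a martingale with $\mathcal N_0=N$ and conditional variance at most $4\mathcal N_{t-1}$. Therefore $\mathbb E\mathcal N_n^2\le5N^2$. All the weights satisfy $W_t^i\le e/N$. These facts and (18) give stability.

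Fix $\theta$. Condition on the set of alive labels and on all the random numbers except the seeds. Along an alive line, the arguments $x_1,\dots,x_n$ of $\phi$ are then independent and uniform on $[0,1]$. With $g_s$ the likelihoods along that line,

$$N\,\partial_\theta W_n^i=-\sum_s(\partial_\theta\log g_s)\,x_s\phi'(x_s)\prod_{r\ne s}\phi(x_r),\qquad|\partial_\theta\log g_s|\le1.$$

We have $\int\phi^2\le1+1/n$ and $\int x\phi\phi'=-\frac12\int\phi^2$. In the mean square of this sum, each diagonal term is therefore at most $Cn$, and each off-diagonal term is at most $C$. So $N\partial_\theta W_n^i$ has conditional $L^2$ norm at most $Cn$. It vanishes for labels that are not alive. Consequently

$$\mathbb E\sum_j(\partial_\theta B_n^j)^2\le Cn^2/N,\qquad \mathbb E(\partial_\theta Z_n)^2\le Cn^2\,\mathbb E\mathcal N_n^2/N^2\le Cn^2.$$

Moreover $\sum_j(B_n^j)^2\le2eZ_n/N$ and $\chi(Z_n)\ge\max(Z_n,1/4)$. The quotient rule gives $\mathbb E\|\partial_\theta w\|_2^2\le Cn^2/N$, and also $\|w\|_2^2\le C/N$. Hence $\mathbb E\|\Delta\|_2^2\le C\min(n^2h^2,1)/N$, and (5) concludes. ∎
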